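\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Riem}{\operatorname{Riem}}

\newtheorem{Thm}{Theorem}[section]

\begin{document}
\begin{abstract}
We ask in which spacetimes two instantaneous burns always suffice to take a rocket between prescribed events and velocities with minimum fuel, the elapsed proper time being free. We prove that a geodesically complete, chronological spacetime of dimension at least three satisfying the null energy condition has this property if and only if it has constant curvature. The proof includes the exact solution of the problem in anti-de Sitter spacetime, where the least cost of a transfer between two timelike geodesics is their Kobayashi distance in the Lie ball. Completeness is essential: two burns also suffice in all expanding flat or open FLRW models containing dust, radiation and a nonnegative cosmological constant.
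\end{abstract}

\title{Spacetimes in which two rocket burns suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
How many times a rocket must fire in order to travel as cheaply as possible is an old question of Newtonian astrodynamics \cite{Edelbaum67}. For linear equations of motion the answer is at most the number of endpoint conditions \cite{Neustadt64}, and it can exceed two already near a circular Kepler orbit \cite{Prussing67, CH12}. Henriques and Nat\'ario \cite{HN12} carried Lawden's primer theory \cite{Lawden63} over to general relativity. They showed that two burns are best for a transfer between galaxies in an accelerating universe, and singled out the two-burn Hohmann manoeuvre as the simplest candidate in the Schwarzschild spacetime. Their necessary conditions were later tested on other particular trajectories \cite{Natario12a, Natario12b}. Here we treat the spacetime as the unknown, and ask when two burns suffice for {\em all} initial and final events and velocities, with the proper time left free.

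The answer has the form of a singularity theorem. Consider a chronological spacetime of dimension at least three which satisfies the null energy condition. If it is geodesically complete, then two burns suffice exactly when its curvature is constant (Theorem~\ref{rigidity}). The reason is that any refocusing of light makes a third burn profitable (Theorem~\ref{lens}). The flat $\Lambda$CDM model avoids this conclusion through its big bang, and two burns do suffice there (Theorem~\ref{FLRW}).

Among the spacetimes of constant curvature the delicate case is anti-de Sitter, where timelike geodesics refocus and the direct transfer may be wasteful or may not exist. We compute the minimum cost for all boundary data (Theorem~\ref{AdS}). In units of the curvature radius, the least cost of passing from one free fall to another is the sum of their largest and smallest separations, and this is also their Kobayashi distance. That the timelike geodesics of this spacetime form a bounded complex domain is well known \cite{Gibbons00}, and its K\"ahler metric was expressed through the squares of the same two separations in \cite{CCBZ22}. The connection with fuel appears to be new. The cost of a trajectory is its total curvature, which has recently been used to estimate lengths under curvature bounds \cite{ERX26}. We know of no earlier work on which spacetimes admit two-burn minimizers.

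We proceed as follows. Section~\ref{sec:burns} sets up the problem and a criterion for lower bounds, which lets us prove global optimality without the maximum principle. Section~\ref{sec:direct} computes how the cost of a two-burn transfer depends on its timing. In Section~\ref{sec:sufficient} we deduce a condition on Jacobi fields under which two burns suffice, and in Section~\ref{sec:FLRW} we check it for FLRW models. There we also point out that the non-accelerating case of the FLRW theorem of \cite{HN12} needs a correction. Sections~\ref{sec:Lie} and~\ref{sec:AdS} solve the problem in anti-de Sitter spacetime. Section~\ref{sec:lens} derives the obstruction coming from null conjugate points, and Section~\ref{sec:rigidity} assembles the classification.

Throughout, $(M,g)$ is a smooth, connected, time-oriented Lorentzian manifold of dimension $d+1$ and signature $(-,+,\ldots,+)$, and the speed of light is $1$. We write $x\ll y$ when $y\in I^+(x)$, and call $M$ chronological if it has no closed timelike curves. A dot denotes the (covariant) derivative with respect to proper time.

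\section{Trajectories and Burns}\label{sec:burns}
A {\bf state} is a pair $z=(x,U)$, where $U$ is a future-directed unit timelike vector at the event $x$. The velocities at $x$ form a hyperbolic space, with distance $\angle(U,U')$ given by $\cosh\angle(U,U')=-g(U,U')$. A {\bf burn} is a jump from $(x,U)$ to $(x,U')$. A {\bf trajectory} is a finite concatenation of burns and smooth future-directed timelike arcs $c$, each parameterized by proper time on a compact interval. Burns at the first and last events are allowed. The {\bf cost} of the trajectory is
\[
I=\sum_{\text{arcs}}\int|\nabla_{\dot c}\,\dot c\,|\,d\tau+\sum_{\text{burns}}\angle(U,U').
\]
A rocket with exhaust speed $v$ retains the fraction $e^{-I/v}$ of its rest mass \cite{HN12}, so saving fuel means minimizing $I$. By the triangle inequality, consecutive burns at one event can be merged without raising the cost.

A trajectory is {\bf impulsive} if all its arcs are geodesics. We say that {\bf two burns suffice} in $(M,g)$ if for every trajectory there is an impulsive trajectory with at most two burns, the same initial and final states, and no larger cost. This property is unchanged when $g$ is multiplied by a positive constant. By lifting trajectories, we see that it passes from a covering spacetime to its base.

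Every trajectory can be approximated in cost by impulsive trajectories with the same end states. Indeed, in normal coordinates centered at a point $c(\tau)$ of an arc we have
\[
c(\tau+h)=h\,\dot c(\tau)+\tfrac12h^2\,\nabla_{\dot c}\,\dot c\,(\tau)+O(h^3).
\]
Thus the short geodesic from $c(\tau)$ to $c(\tau+h)$ is timelike, and makes the angle $\frac h2|\nabla_{\dot c}\,\dot c\,(\tau)|+O(h^2)$ with $c$ at its initial point, uniformly in $\tau$. Exchanging the endpoints gives the same estimate at its final point. Now divide each arc into short pieces, and replace each piece by a burn, the geodesic chord and another burn. The resulting costs are Riemann sums for $I$, up to an error which tends to zero.

A function of the state which never increases in free fall, and which increases in a burn by no more than the cost of the burn, bounds the cost of impulsive trajectories from below. By the approximation above, it does so for all trajectories. We record this as follows.

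\begin{Thm}\label{verification}
Let $V$ be a function with values in $[0,+\infty]$, defined on the states reachable from $z_0$, with $V(z_0)=0$. Suppose that:
\begin{enumerate}[(a)]
\item $V$ is nonincreasing in free fall;
\item $V(x,U')\leq V(x,U)+\angle(U,U')$.
\end{enumerate}
Then every trajectory from $z_0$ to $z$ costs at least $V(z)$.
\end{Thm}

\section{Direct Transfers}\label{sec:direct}
Let $z_0=(x_0,U_0)$ and $z_1=(x_1,U_1)$ be states, and let $\gamma:[0,T]\to M$, with $T>0$, be a timelike geodesic from $x_0$ to $x_1$ with unit tangent $W$. The {\bf direct transfer} along $\gamma$ consists of a burn at $x_0$, the arc $\gamma$ and a burn at $x_1$. We write
\begin{equation}\label{angles}
U_0=\cosh\alpha\,W(0)-\sinh\alpha\,N_0,\qquad U_1=\cosh\beta\,W(T)+\sinh\beta\,N_1,
\end{equation}
where $\alpha,\beta\geq0$ and $N_0,N_1$ are unit vectors normal to $\gamma$. The cost of the transfer is
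\[
B=\alpha+\beta.
\]

Assume that $\alpha,\beta>0$ and that the endpoints of $\gamma$ are not conjugate. There is then a unique normal Jacobi field $P$ with $P(0)=N_0$ and $P(T)=N_1$. This is the {\bf primer} of \cite{HN12}, and we set $\rho:=|P|$.

Let $z_0$ and $z_1$ fall freely for small proper times $\sigma_0$ and $\sigma_1$. By the inverse function theorem, $\gamma$ and $B$ vary smoothly with $(\sigma_0,\sigma_1)$. Consider a one-parameter variation of this kind, and denote derivatives with respect to the parameter by a prime. If $J$ is the normal part of the Jacobi field of the variation, then \eqref{angles} gives
\[
J(0)=-\sigma_0'\sinh\alpha\,N_0,\qquad J(T)=\sigma_1'\sinh\beta\,N_1.
\]
The covariant variations of the unit tangent at the two endpoints are $\dot J(0)$ and $\dot J(T)$, while $U_0$ and $U_1$ are parallel transported. Differentiating $\cosh\alpha=-g(U_0,W(0))$ and $\cosh\beta=-g(U_1,W(T))$, we get
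\[
\alpha'=g(N_0,\dot J(0)),\qquad\beta'=-g(N_1,\dot J(T)).
\]
Since the Wronskian $g(P,\dot J)-g(\dot P,J)$ is constant,
\[
B'=g(\dot P,J)(0)-g(\dot P,J)(T)=-\sigma_0'\sinh\alpha\,\dot\rho(0)-\sigma_1'\sinh\beta\,\dot\rho(T).
\]
This is the relativistic form of a Newtonian formula of Lion and Handelsman \cite{LH68}.

\begin{Thm}\label{variation}
For a direct transfer with $\alpha,\beta>0$ and nonconjugate endpoints,
\[
\frac{\partial B}{\partial\sigma_0}=-\sinh\alpha\,\dot\rho(0),\qquad
\frac{\partial B}{\partial\sigma_1}=-\sinh\beta\,\dot\rho(T).
\]
\end{Thm}

\section{A Sufficient Condition}\label{sec:sufficient}
We now show that two burns suffice if $(M,g)$ is globally hyperbolic and satisfies the following condition.

\begin{enumerate}
\item[(C)] Let $P$ be any normal Jacobi field along any future-directed timelike geodesic, and let $f=|P|^2$. If $\ddot f(\tau_0)>0$, then $\ddot f(\tau)\geq0$ for all $\tau\geq\tau_0$.
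\end{enumerate}

This condition has two consequences. First, timelike geodesics have no conjugate points. Indeed, at a zero of a nontrivial $P$ we have $\ddot f=2|\dot P|^2>0$, so $f$ is convex and strictly increasing from then on. Second, for $T>0$,
\begin{equation}\label{implication}
f(0)=f(T)\ \text{ and }\ \dot f(0)\leq0\quad\Longrightarrow\quad\dot f(T)\geq0.
\end{equation}
This is clear if $f$ is constant on $[0,T]$. Otherwise $\dot f(\tau_1)>0$ for some $\tau_1\in(0,T)$, and so $\ddot f>0$ somewhere in $(0,\tau_1)$. Then (C) gives $\dot f(T)\geq\dot f(\tau_1)>0$.

Fix $z_0=(x_0,U_0)$. We call a trajectory starting at $z_0$ {\bf simple} if it consists of free fall for a time $\sigma\geq0$, a burn, free fall for a time $T\geq0$, and a final burn. Either burn may vanish. Let $V(z)$ be the infimum of the costs of the simple trajectories ending at $z$, with $V(z)=+\infty$ if there are none. We will apply Theorem~\ref{verification} to $V$.

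We begin with compactness. Consider simple trajectories of bounded cost ending at states $z_n\to z=(x,U)$, and choose $x^+\gg x$. For large $n$ they lie in the compact set $\mathcal K=J^+(x_0)\cap J^-(x^+)$. In a globally hyperbolic spacetime, a future-inextendible timelike geodesic starting in $\mathcal K$ leaves it and does not return. Hence the times $\sigma_n$ lie in a compact subinterval of the domain of the geodesic through $z_0$. As the first burns are bounded, we may pass to a subsequence along which the states just after these burns converge. The geodesic through the limit state is outside $\mathcal K$ at some proper time $T^*>0$, and the same is true of nearby geodesics. Thus $T_n<T^*$ for large $n$, and a further subsequence converges, together with its cost, to a simple trajectory ending at $z$. It follows that $V$ is lower semicontinuous, and that the infimum is attained whenever it is finite.

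Property (b) of Theorem~\ref{verification} holds because an additional burn can be merged with the final one. To prove (a), let $z(\tau)$ be a free fall. We claim that, whenever $V(z(\tau))$ is finite,
\begin{equation}\label{Dini}
V(z(\tau+h))\leq V(z(\tau))+o(h)\qquad\text{as }h\downarrow0.
\end{equation}
Take a cheapest simple trajectory to $z(\tau)$. If $T=0$, or if one of its burns vanishes, then after merging it has at most one burn. It remains simple when prolonged by free fall, and \eqref{Dini} follows. Otherwise Theorem~\ref{variation} applies to the direct transfer that it contains. Delaying the first burn cannot lower the cost, so $\dot\rho(0)\leq0$. Then \eqref{implication} gives $\dot\rho(T)\geq0$. Hence $\partial B/\partial\sigma_1\leq0$, and delaying the second burn proves \eqref{Dini}.

Suppose now that $V(z(0))$ is finite, and take $\varepsilon>0$ and $\tau_1>0$ in the domain of $z$. The set of $\tau\in[0,\tau_1]$ with $V(z(\tau))\leq V(z(0))+\varepsilon\tau$ is closed, by lower semicontinuity. By \eqref{Dini}, its largest element is $\tau_1$. Letting $\varepsilon\to0$ proves (a). No trajectory can therefore cost less than the best simple one, which is the following statement.

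\begin{Thm}\label{sufficient}
Let $(M,g)$ be globally hyperbolic and satisfy {\rm(C)}. If $z_1$ is reachable from $z_0$, then the minimum cost is attained by a simple trajectory. In particular, two burns suffice.
\end{Thm}

Condition (C) holds trivially when tidal forces are nowhere attractive, that is, when $g(\ddot P,P)\geq0$ for all normal Jacobi fields along timelike geodesics. This covers the Minkowski and de Sitter spacetimes in every dimension. For $d=1$, this convexity is the mechanism used in \cite{HN12} for accelerating universes.

\section{FLRW Models}\label{sec:FLRW}
Condition (C) also allows attractive tidal forces, if they decay fast enough. Consider the metric
\[
g=-dt^2+R^2(t)\,h,
\]
where $t$ ranges over an open interval and $h$ is a complete $d$-dimensional Riemannian metric of constant curvature $k\leq0$. This spacetime is globally hyperbolic. Writing $R'=dR/dt$, we assume that
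\begin{equation}\label{Friedmann}
R'>0,\qquad R'^2+k=\sum_{i=1}^nc_iR^{\,b_i}\qquad(c_i\geq0,\ b_i\in\bbR).
\end{equation}
For $d=3$ this is the Friedmann equation for a mixture of noninteracting fluids with nonnegative densities and linear equations of state. Dust, radiation and a positive cosmological constant have $b_i=-1$, $-2$ and $2$, respectively.

Let a timelike geodesic make the hyperbolic angle $u$ with $\partial/\partial t$. Then $p:=R\sinh u$ is constant, and $\dot R=R'\cosh u>0$. The geodesic lies in a totally geodesic surface over a geodesic of $h$. Its unit normal within this surface, together with $d-1$ parallel unit fields orthogonal to the surface, forms a parallel orthonormal frame. In this frame the Jacobi equation is diagonal: each component satisfies $\ddot y=Ky$, where $K$ is, respectively,
\begin{equation}\label{tides}
K_\parallel=\frac{R''}R\qquad\text{or}\qquad K_\perp=\frac{R''}R\cosh^2u-\frac{R'^2+k}{R^2}\sinh^2u.
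\end{equation}

Using \eqref{Friedmann}, we regard
\[
\Phi_\parallel:=R'^2,\qquad\Phi_\perp:=R'^2+(R'^2+k)\frac{p^2}{R^2}
\]
as functions of $\nu:=\log R$. The $\nu$-derivative of $R'^2$ is $2RR''$, and so in both cases
\[
\Phi_\nu=2R^2K.
\]
Since $k\leq0$, in both cases $\Phi\leq R'^2\cosh^2u=\dot R^2$, and $\Phi$ is a sum of exponentials of $\nu$ with nonnegative coefficients. Thus $\Phi_{\nu\nu}\geq0$, and the Cauchy--Schwarz inequality yields
\[
\Phi_\nu^2\leq\Phi\,\Phi_{\nu\nu}\leq\dot R^2\,\Phi_{\nu\nu}.
\]
Now set
\[
Q:=\frac{R^2}2\frac{d^2}{d\tau^2}(y^2)=R^2\dot y^2+\frac12\Phi_\nu y^2.
\]
Differentiating, we obtain
\[
\dot Q=2R\dot R\,\dot y^2+2\Phi_\nu\,y\dot y+\frac{\dot R}{2R}\Phi_{\nu\nu}\,y^2,
\]
and therefore
\[
2R\dot R\,\dot Q=\left(2R\dot R\,\dot y+\Phi_\nu y\right)^2+\left(\dot R^2\Phi_{\nu\nu}-\Phi_\nu^2\right)y^2\geq0.
\]
Summing over the components, we find that $R^2\ddot f$ is nondecreasing for every normal Jacobi field. This implies (C), and so Theorem~\ref{sufficient} applies.

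\begin{Thm}\label{FLRW}
Two burns suffice in every FLRW model with complete spatial slices and $k\leq0$ which satisfies \eqref{Friedmann}, and in particular in the flat and open $\Lambda$CDM models. The second burn can always be placed at the final event.
\end{Thm}

The first burn cannot always be placed at the initial event. Take $k=0$ and $R=t^{2/3}$, and let the rocket go from rest in one galaxy at $t=t_0$ to rest in another, at comoving distance $r$, at $t=1$. If it is launched at time $s\in[t_0,1)$, then
\[
r=\int_s^1\frac{p\,dt}{R\sqrt{R^2+p^2}},\qquad I=\operatorname{arcsinh}\frac p{R(s)}+\operatorname{arcsinh}p,
\]
so that, for fixed $s$ and small $r$,
\[
I=\frac{s^{-2/3}+1}{3\left(s^{-1/3}-1\right)}\,r+O(r^3).
\]
For $t_0=10^{-3}$ the coefficient of $r$ is $101/27$ if the rocket leaves at once, but only $5/3$ if it waits until $s=1/8$. Hence the assertion of \cite[Section~7]{HN12} that immediate departure is optimal when $R''\leq0$ does not hold as stated. We make no use of that assertion.

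\section{The Lie Ball}\label{sec:Lie}
In this section and the next, $d\geq2$ and $M$ is the anti-de Sitter spacetime of unit radius, that is, the universal cover of the quadric $\langle x,x\rangle=-1$ in $\bbR^{2,d}$. In linear formulas we identify events and velocities with their images in $\bbR^{2,d}$. The geodesic through a state $(x,U)$ is $x\cos\tau+U\sin\tau$, which winds once around the quadric. The timelike geodesics of $M$ therefore correspond bijectively to the negative definite planes in $\bbR^{2,d}$. We will use the complex geometry of this space of planes to bound the cost from below.

Given two such planes $\Pi$ and $\Pi'$, the second is the graph of a linear map $\Pi\to\Pi^\perp$ of norm less than $1$. By the singular value decomposition, there are orthonormal pairs $e_1,e_2\in\Pi$ and $n_1,n_2\in\Pi^\perp$, and numbers $r_+\geq r_-\geq0$, such that $\Pi'$ has the orthonormal basis
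\begin{equation}\label{normalform}
f_1=\cosh r_+\,e_1+\sinh r_+\,n_1,\qquad f_2=\cosh r_-\,e_2+\sinh r_-\,n_2.
\end{equation}
The distance $r$ from an event to the first geodesic, measured orthogonally to that geodesic, is such that $\sinh r$ is the length of the component of the event in $\Pi^\perp$. So $r_+$ and $r_-$ are the largest and smallest separations of the two geodesics. We define
\[
\delta(\Pi,\Pi'):=r_++r_-.
\]

The {\bf Lie ball} is the open unit ball of $\bbC^d$ for the norm given by
\[
\|w\|^2=|w|^2+\sqrt{|w|^4-|w\cdot w|^2},
\]
where $w\cdot w=\sum w_j^2$. We orient each negative definite plane by its projection to $\bbR^2\times\{0\}$. If $f_1,f_2$ is a positive orthonormal basis of the plane, we write
\[
f_1+if_2=(Z_1,Z_2,Z')\in\bbC\times\bbC\times\bbC^d,\qquad w=\frac{Z'}{Z_1-iZ_2}.
\]
It is classical that this identifies the space of planes with the Lie ball, and that $SO_0(2,d)$ then acts transitively by biholomorphisms \cite{Hua63, Gibbons00}.

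We normalize the Kobayashi distance so that the unit disc has curvature $-1$. It is invariant under biholomorphisms, and in the unit ball of any complex norm the distance from $0$ to $w$ is $2\operatorname{arctanh}\|w\|$ (see \cite{Kobayashi98}). Take $\Pi=\bbR^2\times\{0\}$, which corresponds to $w=0$. We may assume that $e_1,e_2$ is positive in \eqref{normalform}, by reversing $e_2$ and $n_2$ if necessary. Then $\Pi'$ corresponds to
\[
w=e^{i\varphi}\,\frac{\sinh r_+\,n_1+i\sinh r_-\,n_2}{\cosh r_++\cosh r_-}
\]
for some angle $\varphi$, and
\[
\|w\|=\frac{\sinh r_++\sinh r_-}{\cosh r_++\cosh r_-}=\tanh\frac\delta2.
\]
Hence $\delta$ is the Kobayashi distance, and in particular it satisfies the triangle inequality.

Fix $z_0$, and let $\delta(z)$ be the distance between the geodesics through $z_0$ and $z$. This continuous function is constant in free fall. The geodesics before and after a burn of cost $u$ have $r_+=u$ and $r_-=0$, so the burn changes $\delta(z)$ by at most $u$. By Theorem~\ref{verification}, $\delta(z)$ is a lower bound for the cost.

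Let us compare this bound with the cost of a direct transfer with $0<T<\pi$. The vectors $N_0,N_1$ of \eqref{angles} lie in the orthogonal complement of the plane of $\gamma$, and parallel normal fields along $\gamma$ are the constant vectors in this complement. Let $\theta\in[0,\pi]$ be the angle between $N_0$ and $N_1$, and put
\[
a:=\cosh\alpha\cosh\beta,\qquad b:=\sinh\alpha\sinh\beta.
\]
When $b=0$ the choice of $\theta$ is immaterial. Since $x_1=x_0\cos T+W(0)\sin T$ and $W(T)=-x_0\sin T+W(0)\cos T$, we have
\[
G:=-\begin{pmatrix}\langle x_0,x_1\rangle&\langle x_0,U_1\rangle\\ \langle U_0,x_1\rangle&\langle U_0,U_1\rangle\end{pmatrix}
=\begin{pmatrix}\cos T&-\cosh\beta\sin T\\ \cosh\alpha\sin T&a\cos T+b\cos\theta\end{pmatrix}.
\]
By \eqref{normalform}, the singular values of $G$ are $\cosh r_\pm$. Using $a>b\geq0$ and $\cosh^2\alpha+\cosh^2\beta=a^2-b^2+1$, we find
\begin{align*}
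\cosh r_+\cosh r_-&=\det G=a+b\cos T\cos\theta,\\
\sinh^2r_+\sinh^2r_-&=(\det G)^2-\operatorname{tr}(G^tG)+1=b^2\sin^2T\sin^2\theta.
\end{align*}
Adding the square root of the second line to the first completes the proof of the next result.

\begin{Thm}\label{Lie}
The function $\delta=r_++r_-$ is the Kobayashi distance on the space of timelike geodesics of anti-de Sitter spacetime, and every trajectory between two geodesics costs at least $\delta$. If they are joined by a direct transfer with $0<T<\pi$, then
\begin{equation}\label{cosines}
\cosh\delta=\cosh\alpha\cosh\beta+\sinh\alpha\sinh\beta\cos(T-\theta).
\end{equation}
\end{Thm}

\section{Anti-de Sitter Spacetime}\label{sec:AdS}
By \eqref{cosines}, a direct transfer with $\theta=T$ achieves the lower bound. We now show that this equation separates the only two regimes of the problem with fixed endpoints.

We use the usual coordinates
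\[
x=(\sec\chi\cos t,\ \sec\chi\sin t,\ \omega\tan\chi),\qquad t\in\bbR,\quad0\leq\chi<\tfrac\pi2,\quad\omega\in S^{d-1},
\]
with $x_0$ at $t=\chi=0$. Then $I^+(x_0)=\{t>\chi\}$. The exponential map at $x_0$ takes the future timelike vectors of length $0<T<\pi$ diffeomorphically onto
\[
D:=\{\chi<t<\pi-\chi\},\qquad\text{where}\quad\cos T=\frac{\cos t}{\cos\chi}.
\]
Each state over $D$ is thus reached from $z_0$ by a unique direct transfer with $T<\pi$, which determines $\alpha,\beta,\theta$ and $B$. Let $\Omega$ be the open set of states over $D$ for which
\[
\alpha>0,\qquad\beta>0,\qquad\theta>T.
\]
On the states over $I^+(x_0)\cup\{x_0\}$ we define
\[
V:=\begin{cases}B&\text{on }\Omega,\\ \delta&\text{elsewhere.}\end{cases}
\]
By \eqref{cosines}, $V>\delta$ on $\Omega$. We claim that $V$ is the minimum cost.

We first check that $V$ is continuous over $I^+(x_0)$. Over $D$ this follows from
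\[
\cosh V=a+b\cos\left(\max\{T-\theta,0\}\right).
\]
It remains to consider states in $\Omega$ converging to a state over $I^+(x_0)\setminus D$. The limit event has $t=\pi-\chi$, so $T\to\pi$, and hence $\theta-T\to0$. Then \eqref{cosines} shows that eventually $b\leq a\leq\cosh\delta$, which is bounded. Consequently,
\[
\cosh B-\cosh\delta=b\left(1-\cos(T-\theta)\right)\to0,
\]
as required.

Next we verify the hypotheses of Theorem~\ref{verification}. The Jacobi equation is $\ddot P=-P$, so the primer of a direct transfer is
\[
P(\tau)=\frac{\sin(T-\tau)\,N_0+\sin\tau\,N_1}{\sin T},\qquad\text{and}\qquad\dot\rho(T)=\frac{\cos T-\cos\theta}{\sin T}.
\]
The last expression is positive on $\Omega$. By Theorem~\ref{variation}, $B$ decreases in free fall while the state is in $\Omega$. Along a free fall in $I^+(x_0)$, the continuous function $V-\delta\geq0$ is therefore decreasing wherever it is positive, and so it is nonincreasing. A free fall starting at $x_0$ never enters $\Omega$, because it has $\beta=0$ while it is in $D$. Since $\delta$ is constant in free fall, this proves (a).

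At an event outside $D$, property (b) holds because $V=\delta$. At an event in $D$, both $B$ and $\delta$ are $1$-Lipschitz functions of the velocity. The continuous function $V$ equals one of them at each velocity. If it equals $B$ at one end of a hyperbolic segment and $\delta$ at the other, then by connectedness $V=B=\delta$ at some point of the segment. Splitting the segment there proves (b). Thus $V$ is a lower bound for the cost.

Finally, we show that this bound is attained with at most two burns. For $z_1\in\Omega$ the direct transfer attains it, and for $z_1$ over $x_0$ a single burn does. Let then $z_1\notin\Omega$ be a state over $I^+(x_0)$, and let $z(\tau)$ be the free fall with $z(0)=z_1$. Followed into the past, it leaves $I^+(x_0)$ at some time $\tau_*<0$, at an event with $t=\chi$. If this event is $x_0$, then a single burn at $x_0$, followed by free fall, has cost $\delta(z_1)$.

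If it is not $x_0$, let $\tau\downarrow\tau_*$. The event $x(\tau)$ of $z(\tau)$ then lies in $D$, and $T\to0$. The vector
\[
W(0)\sin T=x(\tau)-x_0\cos T
\]
has a nonzero limit, so $\alpha\to\infty$. The triangle inequality gives $|\alpha-\beta|\leq\delta(z_1)$, and so $\beta\to\infty$ and $b\to\infty$. By \eqref{cosines},
\[
\cosh\delta(z_1)\geq b\left(1+\cos(T-\theta)\right),
\]
which forces $\theta\to\pi$. Hence $z(\tau)\in\Omega$ for $\tau$ slightly larger than $\tau_*$.

Let $\tau_1\in(\tau_*,0]$ be the first time at which $z(\tau)\notin\Omega$. As $\tau\uparrow\tau_1$, the cost of the direct transfer to $z(\tau)$ tends to $\delta(z_1)$, because $V$ is continuous. In particular $\alpha$ stays bounded, so $W(0)$ and $T$ converge along a sequence. The limit is a direct transfer from $z_0$ to $z(\tau_1)$ of cost $\delta(z_1)$, and free fall completes the journey to $z_1$. The problem is now completely solved.

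\begin{Thm}\label{AdS}
Two burns suffice in anti-de Sitter spacetime of dimension $d+1\geq3$. For unit radius and $x_0\ll x_1$, the minimum cost from $(x_0,U_0)$ to $(x_1,U_1)$ is:
\begin{enumerate}[(a)]
\item $\alpha+\beta$, if there is a direct transfer with $\alpha,\beta>0$ and $0<T<\theta$;
\item the Kobayashi distance $r_++r_-$ between the initial and final geodesics, in all other cases.
\end{enumerate}
In particular, if the endpoints may be chosen freely on the two geodesics, then the minimum cost is $r_++r_-$.
\end{Thm}

\section{Null Conjugate Points}\label{sec:lens}
We turn to the obstruction. Let $(M,g)$ be chronological, and suppose that it contains a null geodesic with a pair of conjugate points. Assume also that every impulsive trajectory with three burns can be replaced by one with at most two burns, the same end states and no larger cost. We will reach a contradiction in three steps: linearizing along a timelike geodesic, letting that geodesic become null, and exhibiting three burns in the limit problem which cannot be replaced.

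Let $\gamma:[0,T]\to M$ be a timelike geodesic, and let $n_1,n_2,n_3$ be normal vectors at times $\tau_1<\tau_2<\tau_3$ in $[0,T]$. We claim that there are normal vectors $m_1,m_2$ at times $\sigma_1,\sigma_2\in[0,T]$ such that
\begin{equation}\label{linear}
\sum_{j=1}^2|m_j|\leq\sum_{i=1}^3|n_i|,\qquad\sum_{j=1}^2g(P(\sigma_j),m_j)=\sum_{i=1}^3g(P(\tau_i),n_i)
\end{equation}
for every normal Jacobi field $P$ along $\gamma$.

To prove this, extend $\gamma$ to $[-\eta,T+\eta]$ for some $\eta>0$. By chronology it is injective. Its states therefore have a neighborhood with flow box coordinates $(\tau,y)\in\bbR\times\bbR^{2d}$, in which free fall is translation in $\tau$ and $\gamma$ is given by $y=0$. Since $y$ labels the nearby geodesics, $\bbR^{2d}$ is identified with the space of normal Jacobi fields along $\gamma$. Choose a smooth orthonormal frame of $U^\perp$ on this neighborhood. Through the exponential map of the space of velocities, a burn is then described by a vector $n\in\bbR^d$, and costs $|n|$. By Taylor's formula, a small burn changes the coordinates by
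\begin{equation}\label{kick}
\Delta\tau=O(|n|),\qquad\Delta y=J_{\tau,n}+O\left(|n|^2+|n||y|\right),
\end{equation}
where $J_{\tau,n}$ is the Jacobi field with $J(\tau)=0$ and $\dot J(\tau)=n$.

Consider the impulsive trajectory of duration $T$ which starts at $(\gamma(0),\dot\gamma(0))$ and makes the burns $\varepsilon n_i$ at the proper times $\tau_i$. Its final state has
\[
y=\varepsilon\sum_iJ_{\tau_i,n_i}+O(\varepsilon^2),
\]
and its final event $q_\varepsilon$ tends to $\gamma(T)$ as $\varepsilon\downarrow0$. Its two-burn replacement costs at most $\varepsilon\sum|n_i|$. By \eqref{kick}, the replacement stays within $O(\varepsilon)$ of $\gamma$ in the flow box, until it ends or its proper time reaches $T+\eta$.

The durations $T_\varepsilon$ of the replacements satisfy $\limsup T_\varepsilon\leq T$. Otherwise $T_\varepsilon>T+\eta'$ along a sequence, for some $0<\eta'\leq\eta$. The events $p_\varepsilon$ reached at proper time $T+\eta'$ would then satisfy $p_\varepsilon\ll q_\varepsilon$ and $p_\varepsilon\to\gamma(T+\eta')$. As $\gamma(T)\ll\gamma(T+\eta')$ and the relation $\ll$ is open, we would also have $q_\varepsilon\ll p_\varepsilon$, contradicting chronology.

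Write the burns of the replacement as $\varepsilon m_j^\varepsilon$, adding zero burns if necessary. Along a subsequence, the vectors $m_j^\varepsilon$ converge to some $m_j$, and their times converge to some $\sigma_j\in[0,T]$. Comparing final states and using \eqref{kick}, we get
\[
\sum_jJ_{\sigma_j,m_j}=\sum_iJ_{\tau_i,n_i}.
\]
The Wronskian of $P$ and $J_{\tau,n}$ is $g(P(\tau),n)$, and so \eqref{linear} follows. Note that \eqref{linear} involves only the values of $P$, and thus holds for any affine parameter.

The second step is a form of Penrose's plane wave limit \cite{Penrose76}. Give the null geodesic a future-directed affine parameter $s$, with the conjugate points at $s=\pm1$. At $s=-1$, let $\ell$ be its tangent, let $\bar\ell$ be a null vector with $g(\ell,\bar\ell)=-1$, and let $e_1,\ldots,e_{d-1}$ be orthonormal and orthogonal to both. For small $\kappa\geq0$, the geodesic with initial tangent
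\[
v=\ell+\tfrac12\kappa^2\bar\ell
\]
is defined on $[-1,1]$. We parallel transport all these vectors along it. For $\kappa>0$ it is timelike, with $g(v,v)=-\kappa^2$, and
\[
e_d:=\kappa^{-1}v-\kappa\bar\ell
\]
completes an orthonormal frame of $v^\perp$. In this frame the Jacobi equation is
\[
\frac{d^2P}{ds^2}=A^\kappa(s)P,\qquad A^\kappa_{ij}=-\Riem(e_i,v,e_j,v).
\]
By the antisymmetry of the curvature tensor, we may replace $e_d$ by $-\kappa\bar\ell$ in this formula. Hence $A^\kappa$ converges uniformly as $\kappa\to0$, and the limit equation is
\begin{equation}\label{limit}
\frac{d^2P}{ds^2}=\begin{pmatrix}A(s)&0\\0&0\end{pmatrix}P,\qquad A_{ij}=-\Riem(e_i,\ell,e_j,\ell)\quad(i,j<d).
\end{equation}
Solutions with fixed initial data converge uniformly too. If we fix the components and parameter values of the $n_i$, then those of the $m_j$ range over a compact set. Passing to a subsequence, we conclude that \eqref{linear} also holds for the solutions of \eqref{limit} on $[-1,1]$, with the Euclidean product of $\bbR^d$ in place of $g$.

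For the last step, note that the conjugate points provide a nonzero solution $\xi$ of \eqref{limit} which is orthogonal to $e_d$ and vanishes at $s=\pm1$. The function $|\xi(s)|^2/(1-s^2)$ tends to zero at both endpoints. We scale $\xi$ so that the maximum of this function is $1$, and let $Z\subset(-1,1)$ be the nonempty compact set where it is attained. The fields $e_d$ and $se_d$ also solve \eqref{limit}, and so does
\[
P(s):=\xi(s)+se_d.
\]
We have $|P|^2=|\xi|^2+s^2\leq1$, with equality exactly on $Z\cup\{-1,1\}$. Choose $s_*\in Z$, set
\[
\lambda:=\tfrac12\min_{s\in Z}\,(1-s^2)\in\left(0,\tfrac12\right],
\]
and take $n_1=P(-1)$, $n_2=\lambda P(s_*)$ and $n_3=P(1)$ at the parameter values $-1$, $s_*$ and $1$. Let $m_1,m_2$ be the vectors given by \eqref{linear}, at parameter values $s_1,s_2$. Testing with $P$, we obtain
\[
P(s_1)\cdot m_1+P(s_2)\cdot m_2=2+\lambda\geq|m_1|+|m_2|.
\]
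Therefore $m_j=\lambda_jP(s_j)$, where $\lambda_j\geq0$, $\lambda_1+\lambda_2=2+\lambda$ and $s_j\in Z\cup\{-1,1\}$ (if $m_j=0$ we may take $s_j=1$). Testing with $\xi$ and with $e_d$ now gives
\begin{align*}
\lambda_1(1-s_1^2)+\lambda_2(1-s_2^2)&=\lambda(1-s_*^2),\\
\lambda_1s_1+\lambda_2s_2&=\lambda s_*.
\end{align*}
The first equation shows that one of the $s_j$, say $s_1$, lies in $Z$, and that $\lambda_j\leq\frac12$ whenever $s_j\in Z$. So $\lambda_2>\frac32$ and $s_2=\pm1$. But then the second equation gives $\lambda_2\leq\lambda+\lambda_1\leq1$. This contradiction establishes the obstruction.

\begin{Thm}\label{lens}
If a chronological spacetime contains a null geodesic with a pair of conjugate points, then two burns do not suffice. More precisely, some impulsive trajectory with three burns is strictly cheaper than every impulsive trajectory with at most two burns and the same end states.
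\end{Thm}

This applies to the Schwarzschild exterior, since rotating the plane of a circular photon orbit produces conjugate points. It also applies to the closed Friedmann dust universe with $\Lambda=0$, whose conformal lifetime is $2\pi$ and in which light refocuses after conformal time $\pi$. In view of Theorem~\ref{FLRW}, two burns suffice in a big bang Friedmann dust universe with $\Lambda=0$, taken over its whole lifetime, if and only if its density is at most critical.

\section{Rigidity}\label{sec:rigidity}
Let $d\geq2$. Recall that the {\bf null energy condition} requires $\operatorname{Ric}(\ell,\ell)\geq0$ for all null vectors $\ell$. We need two classical facts.
\begin{enumerate}[(i)]
\item If the null energy condition holds, then a complete null geodesic along which the matrix $A$ of \eqref{limit} is not identically zero has a pair of conjugate points (\cite[Proposition~4.4.5]{HE73}, \cite[Chapter~12]{BEE96}).
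\item If $\Riem(X,\ell,X,\ell)=0$ whenever $\ell$ is null and $X$ is orthogonal to $\ell$, then the sectional curvature is constant at each point (\cite{DN80}, \cite[Chapter~8]{ONeill83}), and hence on $M$ by Schur's lemma.
\end{enumerate}

Suppose that $(M,g)$ is chronological and null geodesically complete, that it satisfies the null energy condition, and that two burns suffice. By Theorem~\ref{lens}, its null geodesics have no conjugate points. By (i), $A$ vanishes along all of them. By (ii), the curvature is constant.

Conversely, a geodesically complete spacetime of constant curvature is covered, after rescaling, by the Minkowski, de Sitter or anti-de Sitter spacetime \cite[Chapter~8]{ONeill83}. Two burns suffice in the first two by Theorem~\ref{sufficient} and in the third by Theorem~\ref{AdS}, and the property descends to $M$. We have arrived at our main result.

\begin{Thm}\label{rigidity}
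Let $(M,g)$ be a geodesically complete, chronological spacetime of dimension at least three which satisfies the null energy condition. Then two burns suffice in $(M,g)$ if and only if it has constant curvature. For the ``only if'' part, null geodesic completeness is enough.
\end{Thm}

None of the hypotheses on completeness, energy and dimension can be omitted. For completeness this is shown by the flat dust model, by Theorem~\ref{FLRW}. The product of a time axis with hyperbolic space is complete and globally hyperbolic, and satisfies (C) by \eqref{tides}, so the energy condition is needed. In dimension two the null energy condition is empty, and $-dt^2+(1+t^2)^2dx^2$ is a complete, globally hyperbolic metric on $\bbR^2$ of nonconstant curvature which satisfies (C).

\section{Conclusions}
For transfers between prescribed states with free proper time, we have found that whether two burns suffice is closely tied to the focusing of light. In a chronological spacetime, one pair of null conjugate points makes a third burn profitable (Theorem~\ref{lens}). If the spacetime is also complete, has dimension at least three and obeys the null energy condition, only constant curvature remains (Theorem~\ref{rigidity}). The focusing of timelike geodesics is not by itself an obstruction, as the exact solution in anti-de Sitter spacetime shows (Theorem~\ref{AdS}). Nor is the presence of matter: in the flat and open $\Lambda$CDM models it is always optimal to wait for a suitable time (possibly zero), burn, coast, and burn again on arrival (Theorem~\ref{FLRW}). We have not classified the incomplete spacetimes in which two burns suffice, and we do not know whether chronology can be removed from Theorem~\ref{rigidity}.

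\end{document}
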